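# A Short Proof of the Central Limit Theorem for Realized Spectral Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the stable central limit theorem behind the high frequency principal component analysis of Aït-Sahalia and Xiu (2015). The setting is theirs: jumps of activity index $\gamma<1$, an Itô semimartingale spot covariance that stays in a convex set where the spectral function is $C^3$, and blocks of $k_n\asymp\Delta_n^{-\varsigma}$ suitably truncated returns, with $\gamma/2<\varsigma<1/2$. Each block is treated as one matrix and compared with a Gaussian matrix, using a first-order expansion and a sign symmetry. This gives the limit for every such $\varsigma$, once an explicit Wishart bias is subtracted. The bias is negligible, so that the theorem holds as originally stated, if $\varsigma\ge1/3$, or if $\varsigma>1/4$ and the function is $C^4$. Counterexamples show that neither threshold can be lowered, so the original statement is false for small blocks.

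KEYWORDS: Itô Semimartingale, Spectral Function, Stable Convergence, Wishart Matrix.

JEL CODES: C13, C14, C58.

## 1 Introduction

Principal component analysis at high frequency rests on the estimation of $\int_0^tF(c_s)ds$, where $c$ is the spot covariance matrix and $F$ is a function of its eigenvalues. Aït-Sahalia and Xiu (2015), henceforth AX, estimate $c$ on blocks of $k_n\asymp\Delta_n^{-\varsigma}$ returns, apply $F$, correct for bias, and sum. Their main result, Theorem 2, is a stable central limit theorem at rate $\Delta_n^{-1/2}$.

The shortest route to this theorem that we know is the one they take. It combines the argument of Jacod and Rosenbaum (2013, Theorem 3.2) with the spatial localization of Li, Todorov, and Tauchen (2017). The function $F$ is expanded to second order in the spot estimation error. This calls for expansions of the conditional second and fourth moments of returns, and of the conditional covariance of that error. In AX the proof imports ten estimates, splits the error into six terms, and ends with the stable limit theorem for triangular arrays.

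None of these expansions is needed. Stack the returns of a block in a $d\times k_n$ matrix $z$, so that the spot estimator is $zz^\intercal$. After a cutoff, the map $z\mapsto F(zz^\intercal)$ is even, and its first two derivatives are bounded uniformly in $k_n$. The effect of freezing the volatility over the block can therefore be read from one first-order expansion. The remainder is controlled by the Itô isometry. The linear term has one part that cancels exactly and two parts that are negligible by symmetry. What is left is a question about Wishart matrices, which Donsker's theorem and Taylor's formula answer. Jumps are removed path by path. Only textbook results are used, and the smoothness of spectral functions is proved as well.

The argument also shows that the statement in AX needs a correction. It allows every $\varsigma\in(\gamma/2,1/2)$, where $\gamma$ is the jump activity index, but for $C^3$ functions it can fail at every $\varsigma<1/3$ (Proposition 1). Their own proof uses $\varsigma>1/3$, in the step $k_n^{-1/2}=o(k_n\sqrt{\Delta_n})$ of Appendix A.8. Under their hypotheses, we prove their statement whenever $\varsigma\ge1/3$, and also for $\varsigma>1/4$ if $F$ is $C^4$. On their whole range we prove it with an explicit additional centering. We refer throughout to the October 2015 working paper, and have not compared its statement with the 2019 journal version.

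Several ideas are borrowed. Freezing the volatility and exploiting the evenness of a test function is the method of Barndorff-Nielsen, Graversen, Jacod, Podolskij, and Shephard (2006) for power variations; see also Jacod and Protter (2012). Gaussian approximation on blocks of fixed size is due to Mykland and Zhang (2009). The convexity argument is that of Li, Todorov, and Tauchen (2017), and the pathwise view of truncation follows Mancini (2009). Our contribution is to apply the symmetry to a whole block of growing size, through bounds that do not depend on that size.

In related work, Li, Liu, and Xiu (2019) correct the bias by the jackknife, Li and Liu (2021) allow long memory, and Figueroa-López, Pang, and Wu (2024) use general kernels. Guo (2026) treats univariate quarticity. He notes the residual bias of order $k_n^{-2}$ in that case, and uses the Kunita–Watanabe decomposition much as we do in Lemma 3.

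Section 2 fixes the setting. Section 3 states the theorem and the steps of its proof, and Section 4 concludes. The appendix contains all proofs.

## 2 The Setup

### 2.1 Standard Notations and Definitions

Let $\mathcal M_d$ be the space of symmetric $d\times d$ matrices, $\mathbb I$ the identity, and $\lambda(x)$ the vector of ordered eigenvalues of $x$. For matrices of any shape, $\langle y,z\rangle=\mathrm{Tr}(y^\intercal z)$ and $|z|^2=\langle z,z\rangle$. We write $C^r_c$ for $C^r$ functions with compact support. Constants $K$ do not depend on $n$ or on the block.

The horizon $T$ is fixed. We drop $n$ from the mesh $\Delta$, the block size $k$ and the truncation level $u$, and put

$$h=k\Delta,\qquad t_i=ih,\qquad I_i=[t_i,t_{i+1}),\qquad N_t=[t/h],\qquad N=N_T .$$

Also $\Delta_jU=U_{j\Delta}-U_{(j-1)\Delta}$, $\mathrm E_i=\mathrm E(\cdot\,|\mathcal F_{t_i})$, $c_i=c_{t_i}$ and $\sigma_i=\sigma_{t_i}$. For an array $(U_i)$ indexed by blocks, set

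$$\|U\|_p=\Big(h\sum_{i<N}\mathrm E|U_i|^p\Big)^{1/p}.$$

Stable convergence in the Skorokhod space on $[0,T]$ is written $\xrightarrow{\mathcal L-s}$. All limits are continuous, so it implies stable convergence at each $t\le T$.

### 2.2 Dynamics of the Variable

On a filtered space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ satisfying the usual conditions, let

$$X_t=X_0+Y_t+\sum_{s\le t}J_s,\qquad Y_t=\int_0^tb_sds+\int_0^t\sigma_sdW_s,\qquad c=\sigma\sigma^\intercal .$$

Here $W$ is a $d$-dimensional Brownian motion, $\sigma$ is an adapted càdlàg $d\times d$ process, and $J_s=X_s-X_{s-}$.

Besides Itô's formula and the classical theorems of Doob, Burkholder–Davis–Gundy (BDG), Kolmogorov, Lévy and Donsker, we use three facts from Jacod and Shiryaev (2003, Sections I.4 and III.4).

- **(F1)** A square-integrable martingale starting at $0$ equals $\int\theta\,dW+M^\perp$, where $\mathrm E\int_0^T|\theta_s|^2ds<\infty$ and $M^\perp$ is a square-integrable martingale with zero predictable covariation with $W$.
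- **(F2)** Let $\mathcal G_s=\mathcal F_{t_i}\vee\sigma(W_v-W_{t_i}:t_i\le v\le s)$. Every $g\in L^2(\mathcal G_s)$ equals $\mathrm E_ig+\int_{t_i}^s\phi_v^\intercal dW_v$ for a square-integrable $(\mathcal G_v)$-predictable $\phi$.
- **(F3)** A bounded quasi-left-continuous semimartingale is the sum of its initial value, a local martingale, and a continuous adapted process of finite variation.

### 2.3 Spectral Functions

A spectral function has the form $F=f\circ\lambda$, with $f$ invariant under permutations. The first lemma is known: see Ball (1984), Sylvester (1985), Šilhavý (2000), and Grabovsky, Hijab, and Rivin (2003). We include a brief variant of the rotation-and-division argument used in that literature.

**Lemma 1.** *If $f$ is symmetric and $C^r$ on $\mathbb R^d$, then $f\circ\lambda$ is $C^r$ on $\mathcal M_d$.*

Multiplying by symmetric cutoffs gives the same conclusion on open sets. The next lemma lets us handle blocks of growing size.

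**Lemma 2.** *Let $z,z'$ be $d\times m$ matrices. If $\phi\in C^1_c(\mathcal M_d)$, then*

$$|\phi(z'z'^\intercal)-\phi(zz^\intercal)|\le K|z'-z|.\tag{1}$$

*If $\phi\in C^2_c(\mathcal M_d)$, then*

$$\big|\phi(z'z'^\intercal)-\phi(zz^\intercal)-2\langle\nabla\phi(zz^\intercal)z,\,z'-z\rangle\big|\le K|z'-z|^2.\tag{2}$$

*The constant $K$ does not depend on $m$.*

## 3 Estimators and Asymptotic Theory

### 3.1 Assumptions

**Assumption 1.** *The drift $b$ is progressively measurable and locally bounded, and $c$ is a quasi-left-continuous semimartingale. For some $\gamma\in[0,1)$, $\sum_{s\le t}|J_s|^\gamma<\infty$ almost surely for all $t$, with $0^0=0$.*

**Assumption 2.** *$F=f\circ\lambda$, where $f$ is vector-valued, symmetric, and $C^3$ on an open permutation-invariant set $\mathcal D\subset(0,\infty)^d$. There is a closed convex set $\mathcal C\subset\lambda^{-1}(\mathcal D)$ that contains $c_s$ for all $s\le T$.*

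These follow from the hypotheses of AX. Itô semimartingales are quasi-left-continuous. Their bound $|\delta|\wedge1\le\bar\delta_m$ on the jump sizes up to time $\tau_m$ gives

$$\mathrm E\sum_{s\le t\wedge\tau_m}(|J_s|\wedge1)^\gamma\le t\int\bar\delta_m^\gamma\,d\bar\nu<\infty .$$

The same bound shows that the compensator of the small jumps has a locally bounded density, which we absorb into $b$. Their Assumption 3, or their Assumption 4 for a single eigenvalue, gives our Assumption 2 with $\mathcal C$ the closure of their convex set. We do not need their growth condition on $f$ or their fixed pattern of multiplicities.

### 3.2 Realized Spectral Functions

The spot estimators and the bias-corrected estimator of AX are

$$\hat c_i=\frac1h\sum_{j=ik+1}^{ik+k}\Delta_jX\,\Delta_jX^\intercal\,1_{\{|\Delta_jX|\le u\}},\qquad \widetilde V^n_t=h\sum_{i=0}^{N_t}\Phi(\hat c_i),$$

where

$$\Phi=F-\frac{LF}k,\qquad LF(x)=\frac12\sum_{j,j',l,l'}\partial^2_{jj',ll'}F(x)\,(x_{jl}x_{j'l'}+x_{jl'}x_{j'l}).$$

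Outside $\lambda^{-1}(\mathcal D)$, $\Phi$ may be defined arbitrarily.

Let $\xi_k(x)$ be the average of $k$ independent copies of $\zeta\zeta^\intercal$, where $\zeta\sim\mathcal N(0,x)$. This Wishart matrix is distributed as $x^{1/2}\xi_k(\mathbb I)x^{1/2}$. As for any average of independent variables with all moments,

$$\mathrm E|\xi_k(x)-x|^p\le K_p|x|^pk^{-p/2},\qquad p>0.\tag{3}$$

The bias that the correction leaves in the Gaussian model is

$$B_k(x)=\mathrm E\big[\Phi(\xi_k(x))\,1_{\{|\xi_k(x)-x|\le k^{-1/4}\}}\big]-F(x),\qquad \mathcal B^n_t=h\sum_{i<N_t}B_k(c_i).$$

The indicator serves only to keep $\xi_k(x)$ where $F$ is smooth. We set $B_k(x)=0$ if the closed ball of radius $k^{-1/4}$ about $x$ leaves $\lambda^{-1}(\mathcal D)$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let*

$$k\asymp\Delta^{-\varsigma},\qquad u\asymp\Delta^{\varpi},\qquad \varsigma\in\Big(\frac\gamma2,\frac12\Big),\qquad\varpi\in\Big[\frac{1-\varsigma}{2-\gamma},\frac12\Big).\tag{4}$$

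*(i) As $\Delta\to0$,*

$$\frac1{\sqrt\Delta}\Big(\widetilde V^n_t-\int_0^tF(c_s)ds-\mathcal B^n_t\Big)\xrightarrow{\mathcal L-s}\mathcal W_t .$$

*Given $\mathcal F$, the limit is a continuous centered Gaussian martingale with*

$$\mathrm E(\mathcal W_{p,t}\mathcal W_{q,t}|\mathcal F)=2\int_0^t\mathrm{Tr}\big(\nabla F_p(c_s)\,c_s\,\nabla F_q(c_s)\,c_s\big)ds.\tag{5}$$

*(ii) Almost surely, $\sup_{t\le T}|\mathcal B^n_t|=o(k^{-3/2})$. It is $O(k^{-2})$ if $f$ is $C^4$ on $\mathcal D$. Hence, if $\varsigma\ge1/3$, or if $\varsigma>1/4$ and $f$ is $C^4$,*

$$\frac1{\sqrt\Delta}\Big(\widetilde V^n_t-\int_0^tF(c_s)ds\Big)\xrightarrow{\mathcal L-s}\mathcal W_t.\tag{6}$$

Statement (6) is the conclusion of Theorem 2 of AX, and (5) is their formula (11) in matrix form. Condition (4) is theirs, reading $\gamma$ for the misprinted $r$ in the range of $\varpi$. The extra restriction on $\varsigma$ cannot be avoided.

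**Proposition 1.** *Let $d=1$, $X=W$ and $F(x)=|x-1|^p$, with $3<p\le1/\varsigma$, and let (4) hold with $\gamma=0$. All hypotheses of Theorem 2 of AX are met, but (6) fails at every $t>0$. Thus (6) can fail for a $C^3$ function at each $\varsigma<1/3$, and for the polynomial $(x-1)^4$ at each $\varsigma\le1/4$.*

### 3.3 Approximation by Wishart Matrices

The core of the proof takes place in a bounded setting.

**Assumption S.** *The processes $b$ and $\sigma$ are bounded, and $\sigma=\sigma_0+A+M$. Here $A$ is continuous and adapted with bounded total variation on $[0,T]$, and $M$ is a square-integrable martingale. Moreover $F\in C^3_c(\mathcal M_d)$ is real-valued, $k\to\infty$, and $k^2\Delta\to0$.*

For an $\mathbb R^d$-valued process $U$, define the $d\times k$ matrix

$$\mathsf D_iU=h^{-1/2}(\Delta_{ik+1}U,\dots,\Delta_{ik+k}U).$$

Put $Z_i=\mathsf D_iY$ and $G_i=\mathsf D_iW$. Then

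$$Z_i=\sigma_iG_i+\beta_i+\rho_i,\qquad\beta_i=\mathsf D_i\int_{t_i}^\cdot b_sds,\qquad\rho_i=\mathsf D_i\int_{t_i}^\cdot(\sigma_s-\sigma_i)dW_s .$$

Let

$$\tilde c_i=Z_iZ_i^\intercal,\qquad S_i=G_iG_i^\intercal,\qquad\xi_i=\sigma_iS_i\sigma_i^\intercal .$$

Given $\mathcal F_{t_i}$, the matrix $\xi_i$ has the law of $\xi_k(c_i)$.

The perturbations $\beta$ and $\rho$ are of order $\sqrt\Delta$ and $\sqrt h$. Tested against odd functions of the Brownian increments, they are smaller. Call a square-integrable array of $d\times k$ matrices *odd* if $g_i=g(\sigma_i,G_i)$ with $g(a,-z)=-g(a,z)$.

**Lemma 3.** *Under Assumption S, there is a sequence $\epsilon_n\to0$ such that every odd array satisfies*

$$\|\mathrm E_i\langle g_i,\beta_i\rangle\|_1\le\epsilon_n\sqrt\Delta\,\|g\|_2,\qquad\|\mathrm E_i\langle g_i,\rho_i\rangle\|_1\le\epsilon_n\sqrt h\,\|g\|_2 .$$

Lemmas 2 and 3 linearize the estimator. For an $\mathcal M_d$-valued process $H$, let

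$$U^n_t(H)=\frac h{\sqrt\Delta}\sum_{i<N_t}\langle H_{t_i},S_i-\mathbb I\rangle .$$

**Proposition 2.** *Under Assumption S, put $H=\sigma^\intercal\nabla F(c)\sigma$ and $\bar B_k(x)=\mathrm E\Phi(\xi_k(x))-F(x)$. Uniformly in $t\le T$,*

$$h\sum_{i<N_t}\big(\Phi(\tilde c_i)-\bar B_k(c_i)\big)-\int_0^tF(c_s)ds=\sqrt\Delta\,U^n_t(H)+o_p(\sqrt\Delta).$$

The leading term is an integral against a random walk.

**Lemma 4.** *Let $h\to0$. Jointly for finitely many bounded adapted càdlàg processes $H$,*

$$U^n_t(H)\xrightarrow{\mathcal L-s}\int_0^t\langle H_s,dQ_s\rangle ,$$

*where $Q$ is an $\mathcal M_d$-valued Brownian motion independent of $\mathcal F$, with $\mathrm{Var}\langle x,Q_1\rangle=2|x|^2$ for $x\in\mathcal M_d$.*

### 3.4 Removal of Jumps

The last lemma removes the jumps and keeps the spot estimators near $\mathcal C$. Write $\bar c_i=h^{-1}\int_{I_i}c_sds$.

**Lemma 5.** *Under Assumption 1 and (4), $\sum_{i\le N}|\hat c_i-\tilde c_i|\to0$ almost surely, and $\max_{i\le N}|\tilde c_i-\bar c_i|\to0$ in probability.*

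## 4 Conclusions

Under Assumptions 1 and 2 and the rates (4), the estimator of AX behaves, up to $o_p(\sqrt{\Delta_n})$, like a sum of functions of conditionally Wishart matrices. The upper bound $\varsigma<1/2$ makes this approximation valid. The lower bounds $1/3$ and $1/4$ come from the Wishart bias alone, and are needed even for Brownian motion. For realized eigenvalues, $f$ is $C^\infty$ on $\mathcal D$, so the theorem of AX holds for all $\varsigma\in(\max\{1/4,\gamma/2\},1/2)$.

## Appendix A Mathematical Proofs

### Appendix A.1 Proof of Lemma 1

Fix a cube $\Gamma=[-R,R]^d$. First let $f$ be a symmetric polynomial, so that $F=f\circ\lambda$ is a polynomial. Put $P_j(v)=D^jF(\mathrm{Diag}\,v)$, and let $e_{pq}$ be the matrix units.

Clearly $P_{j+1}[e_{pp},\cdot]=\partial_pP_j$. For $p\ne q$, differentiate at $s=0$ the invariance of $D^jF$ under conjugation by $\exp s(e_{pq}-e_{qp})$. This gives

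$$(v_q-v_p)\,P_{j+1}(v)[e_{pq}+e_{qp},\cdot]=\ell(P_j(v))$$

for a fixed linear map $\ell$. Division by $v_q-v_p$ costs one derivative on $\Gamma$. Indeed, if $w(v)=(v_q-v_p)\tilde w(v)$ and $e_q$ is the $q$th unit vector, then

$$\tilde w(v)=\int_0^1\partial_qw\big(v-s(v_q-v_p)e_q\big)ds .$$

Hence $\|P_{j+1}\|_{C^{m-1}(\Gamma)}\le K\|P_j\|_{C^m(\Gamma)}$. Invariance also gives $|D^jF(x)|=|P_j(\lambda(x))|$. Therefore

$$\|F\|_{C^r(\lambda^{-1}(\Gamma))}\le K\|f\|_{C^r(\Gamma)} .$$

Any symmetric $f\in C^r$ is a limit in $C^r(\Gamma)$ of polynomials, which we may symmetrize. The corresponding spectral functions are Cauchy in $C^r$ and converge to $f\circ\lambda$. ∎

### Appendix A.2 Proof of Lemma 2

In a direction $y$, the first two derivatives of $z\mapsto\phi(zz^\intercal)$ are

$$2\langle\nabla\phi(zz^\intercal)z,y\rangle\quad\text{and}\quad D^2\phi(zz^\intercal)[zy^\intercal+yz^\intercal,\,zy^\intercal+yz^\intercal]+2\langle\nabla\phi(zz^\intercal),yy^\intercal\rangle .$$

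They vanish unless $zz^\intercal$ is in the support of $\phi$, and then $|z|^2=\mathrm{Tr}(zz^\intercal)\le K$. Since $|zy^\intercal|\le|z||y|$, they are bounded by $K|y|$ and $K|y|^2$. Taylor's formula gives (1) and (2). ∎

### Appendix A.3 Proof of Lemma 3

Given $\mathcal F_{t_i}$, the path $W-W_{t_i}$ has the same law as its negative. So $g_i$ is conditionally orthogonal to every square-integrable variable that is a function of $\mathcal F_{t_i}$ and this path and is unchanged by the sign reversal. Call such variables *even*.

For a progressive process $\phi$ with $\mathrm E\int_0^T|\phi_s|^2ds<\infty$, let $\phi^n$ equal on $I_i$ the average of $\phi$ over $I_{i-1}$, and $0$ on $I_0$. Then $\phi^n$ is $\mathcal F_{t_i}$-measurable on $I_i$. Also $\mathrm E\int_0^T|\phi_s-\phi^n_s|^2ds\to0$, because these averaging maps are contractions of $L^2[0,T]$ that converge to the identity on continuous functions.

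*The drift.* Write $b=b^n+(b-b^n)$. The first part contributes an $\mathcal F_{t_i}$-measurable, hence even, matrix to $\beta_i$. The second contributes a matrix $\beta_i'$ with

$$\|\beta'\|_2^2\le\Delta\,\mathrm E\int_0^T|b_s-b^n_s|^2ds=o(\Delta).$$

The Cauchy–Schwarz inequality gives the first claim.

*The volatility.* By (F1), $M=\int\theta\,dW+M^\perp$. For $s\in I_i$,

$$\sigma_s-\sigma_i=\theta^n_{t_i}(W_s-W_{t_i})+(M^\perp_s-M^\perp_{t_i})+r_s,\qquad r_s=A_s-A_{t_i}+\int_{t_i}^s(\theta-\theta^n)dW .$$

This splits $\rho_i$ into three parts.

The entries of the first part are combinations of double Brownian integrals with $\mathcal F_{t_i}$-measurable coefficients. They are even, and so contribute nothing.

For the second part, note that by (F2), $M^\perp_s-M^\perp_{t_i}$ is orthogonal to $L^2(\mathcal G_s)$. Take any $g\in L^2(\mathcal G_{t_{i+1}})$, with integrand $\phi$ in (F2). For an interval $I\subset I_i$ and a coordinate $a$, the Itô isometry gives, entry by entry,

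$$\mathrm E\Big[g\int_I(M^\perp_s-M^\perp_{t_i})dW^a_s\Big]=\int_I\mathrm E\big[\phi^a_s(M^\perp_s-M^\perp_{t_i})\big]ds=0 .$$

Apply this to the entries of $g_i$ multiplied by bounded $\mathcal F_{t_i}$-measurable variables. It follows that the second part also contributes nothing.

For the third part $\rho'_i$, let $a_i$ be the variation of $A$ on $I_i$. By the isometry,

$$\|\rho'\|_2^2=\sum_{i<N}\int_{I_i}\mathrm E|r_s|^2ds\le2h\,\mathrm E\Big(\sum_{i<N}a_i^2+\int_0^T|\theta_s-\theta^n_s|^2ds\Big)=o(h).$$

Here $\sum a_i^2\to0$ boundedly, because $A$ is continuous with bounded variation. The Cauchy–Schwarz inequality gives the second claim. ∎

### Appendix A.4 Proof of Proposition 2

Let $v_i^2=h^{-1}\int_{I_i}|\sigma_s-\sigma_i|^2ds$. With $a_i$ as above, the isometry gives

$$\|\rho\|_2^2=\|v\|_2^2\le2h\sum_{i<N}\mathrm E\big(a_i^2+|M_{t_{i+1}}-M_{t_i}|^2\big)\le Kh,\qquad|\beta_i|^2\le K\Delta.\tag{A.1}$$

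The integral of $F(c_s)$ over the last incomplete block is $O(h)=o(\sqrt\Delta)$. Apart from it, the error in the proposition is $h\sum_{i<N_t}R_i$, where $R_i=R_i'+R_i''$ and

$$R_i'=\Phi(\xi_i)-\mathrm E_i\Phi(\xi_i)-\langle\nabla F(c_i),\xi_i-c_i\rangle,$$

$$R_i''=\Phi(\tilde c_i)-\Phi(\xi_i)-\frac1h\int_{I_i}\big(F(c_s)-F(c_i)\big)ds .$$

We treat fluctuations and conditional means separately.

*1) Fluctuations.* The variable $R_i'$ is the conditionally centered version of $\Phi(\xi_i)-F(c_i)-\langle\nabla F(c_i),\xi_i-c_i\rangle$, which is at most $K(|\xi_i-c_i|^2+1/k)$ in size. So $\mathrm E_iR'_i=0$, and $\|R'\|_2\le K/k$ by (3).

Both $F$ and $LF$ are in $C^1_c$. By (1), $|R''_i|\le K(|\beta_i|+|\rho_i|+v_i)$, so $\|R''\|_2\le K\sqrt h$ by (A.1). Doob's inequality gives

$$\mathrm E\sup_{t\le T}\Big|h\sum_{i<N_t}(R_i-\mathrm E_iR_i)\Big|^2\le4h\|R\|_2^2\le K\Delta\Big(\frac1k+k^2\Delta\Big)=o(\Delta).$$

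*2) Conditional means.* It remains to show that $\|\mathrm E_iR_i''\|_1=o(\sqrt\Delta)$. Apply (2) to $F$ with $(z,z')=(\sigma_iG_i,Z_i)$ and with $(z,z')=(\sigma_i,\sigma_s)$, and apply (1) to $LF$. With $P_i=\nabla F(c_i)\sigma_i$, we obtain

$$R_i''=2\big\langle\nabla F(\xi_i)\sigma_iG_i,\ \beta_i+\rho_i\big\rangle-2\Big\langle P_i,\frac1h\int_{I_i}(\sigma_s-\sigma_i)ds\Big\rangle+e_i .$$

By (A.1), the remainder satisfies $\|e\|_1\le K(h+\sqrt h/k)=o(\sqrt\Delta)$.

The isometry gives $\mathrm E_i(\rho_iG_i^\intercal)=h^{-1}\int_{I_i}\mathrm E_i(\sigma_s-\sigma_i)ds$. So the second inner product has the same conditional mean as $\langle P_iG_i,\rho_i\rangle$, and

$$\mathrm E_iR_i''=2\,\mathrm E_i\langle g_i,\beta_i\rangle+2\,\mathrm E_i\langle g_i',\rho_i\rangle+\mathrm E_ie_i,$$

where

$$g_i=\nabla F(\xi_i)\sigma_iG_i,\qquad g_i'=\big(\nabla F(\xi_i)-\nabla F(c_i)\big)\sigma_iG_i .$$

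Both arrays are odd, because $\xi_i$ is even in $G_i$. Since $|G_i|^2=\mathrm{Tr}\,S_i$ and $\nabla F$ is bounded and Lipschitz, (3) gives $\|g\|_2\le K$ and $\|g'\|_2\le Kk^{-1/2}$. By Lemma 3,

$$\|\mathrm E_iR_i''\|_1\le K\epsilon_n\big(\sqrt\Delta+\sqrt{h/k}\big)+o(\sqrt\Delta)=o(\sqrt\Delta).\qquad∎$$

### Appendix A.5 Proof of Lemma 4

Let $Q^n_t=h\Delta^{-1/2}\sum_{i<N_t}(S_i-\mathbb I)$. The block increments of $(W,Q^n)$ are i.i.d. and centered, with fourth moments $O(h^2)$. Their two components are uncorrelated, one being odd and the other even. An increment of $\langle x,Q^n\rangle$ has variance $2h|x|^2$. By Donsker's theorem for triangular arrays, $(W,Q^n)$ converges in law to $(W,Q)$, with $Q$ independent of $W$.

This convergence is stable. Let $\eta$ be a bounded random variable and $\phi$ a bounded continuous function. Since $Q^n$ is a function of $W$,

$$\mathrm E[\eta\,\phi(Q^n)]=\mathrm E[\mathrm E(\eta|W)\,\phi(Q^n)].$$

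Approximating $\mathrm E(\eta|W)$ in $L^1$ by bounded continuous functions of $W$ shows that the limit is $\mathrm E\eta\cdot\mathrm E\phi(Q)$.

For a fixed partition $\pi=(s_l)$ of $[0,T]$, let $H^\pi=H_{s_l}$ on $[s_l,s_{l+1})$. Then $U^n_t(H^\pi)$ differs from $\sum_l\langle H_{s_l},Q^n_{t\wedge s_{l+1}}-Q^n_{t\wedge s_l}\rangle$ by at most a fixed multiple of the largest jump of $Q^n$, which is $o_p(1)$. The lemma for $H^\pi$ follows by continuous mapping.

Finally, Doob's inequality gives

$$\mathrm E\sup_{t\le T}|U^n_t(H-H^\pi)|^2\le8h\sum_{i<N}\mathrm E|H_{t_i}-H^\pi_{t_i}|^2\longrightarrow8\,\mathrm E\int_0^T|H_s-H^\pi_s|^2ds .$$

The last quantity also bounds $\mathrm E\sup_t|\int_0^t\langle H-H^\pi,dQ\rangle|^2$, and it tends to $0$ with the mesh of $\pi$. The usual approximation argument (Billingsley, 1999, Theorem 3.2), applied conditionally on each event of positive probability, completes the proof. ∎

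### Appendix A.6 Proof of Lemma 5

We may assume that $b$ and $\sigma$ are bounded. Indeed, setting them to zero where their norms exceed a large constant changes nothing on $[0,T+1]$ outside an event of small probability. BDG then gives $\mathrm E|Y_t-Y_s|^p\le K_p|t-s|^{p/2}$. By Kolmogorov's criterion, $Y$ is Hölder of every order below $1/2$. As $\varpi<1/2$, we get $\max_j|\Delta_jY|=o(u)$ almost surely.

*1) Jumps.* For vectors $y,z$ with $|y|\le u/2$,

$$\big|(y+z)(y+z)^\intercal1_{\{|y+z|\le u\}}-yy^\intercal\big|\le3u\,(|z|\wedge u).\tag{A.2}$$

If $|z|\le u/2$, the left side is at most $2|y||z|+|z|^2$. Otherwise it is at most $5u^2/4$. This proves (A.2).

Fix a path and $\varepsilon>0$. There are finitely many jumps larger than $\varepsilon$ on $[0,T+1]$, say $n_\varepsilon$. For large $n$, every return containing one of them exceeds $u$ and is discarded. For the other returns, use (A.2) with $y=\Delta_jY$ and $z$ the sum of the jumps in the return. The map $a\mapsto a\wedge u$ is subadditive and at most $u^{1-\gamma}a^\gamma$, so

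$$h\sum_{i\le N}|\hat c_i-\tilde c_i|\le n_\varepsilon\max_j|\Delta_jY|^2+3u^{2-\gamma}\sum_{s\le T+1}|J_s|^\gamma1_{\{|J_s|\le\varepsilon\}} .$$

Letting $n\to\infty$ and then $\varepsilon\to0$ shows that the left side is $o(u^{2-\gamma})$. By (4), $u^{2-\gamma}=O(h)$, which proves the first claim.

*2) Uniform closeness.* Put $y_s=Y_s-Y_{\Delta[s/\Delta]}$. Itô's formula gives

$$h(\tilde c_i-\bar c_i)=\int_{I_i}(y_s\,dY_s^\intercal+dY_s\,y_s^\intercal).$$

By BDG, $\mathrm E|\tilde c_i-\bar c_i|^p\le K_ph^{-p}(h\Delta)^{p/2}=K_pk^{-p/2}$ for $p\ge2$. The sum over $i\le N$ is $O(h^{-1}k^{-p/2})$, which tends to $0$ for large $p$. ∎

### Appendix A.7 Proof of Theorem 1

*1) Reduction to Assumption S.* On $[0,T]$, $c$ is positive definite and $c^{-1/2}\sigma$ is orthogonal. By Lévy's theorem we may replace $W$ by $\int c^{-1/2}\sigma\,dW$, and so take $\sigma=c^{1/2}$ there.

Fix $m$ and let $\mathcal K=\{x\in\mathcal C:|x|\le m\}$, which is compact and convex. Choose a symmetric $\chi\in C^\infty_c(\mathcal D)$ equal to $1$ near $\lambda(\mathcal K)$. By Lemma 1, $F^*=(\chi f)\circ\lambda$ is in $C^3_c$. It equals $F$ on a neighborhood of $\mathcal K$. Let $\Phi^*$ and $\bar B_k^*$ be built from $F^*$.

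Choose also a smooth compactly supported $\psi$ with $\psi(x)=x^{1/2}$ on $\mathcal K$. By Itô's formula and (F3), $\psi(c)=\psi(c_0)+A+M$. Let $\sigma^*$ be this process stopped when the variation of $A$ reaches $m'$, so that the stopped $M$ is bounded. Let $b^*=b1_{\{|b|\le m'\}}$.

Assumption S holds for $b^*$, $\sigma^*$ and each component of $F^*$. Let $\Omega^*$ be the event that $|c|\le m$ and $(b^*,\sigma^*)=(b,\sigma)$ on $[0,T]$. Its probability is arbitrarily close to $1$ when $m$, and then $m'$, are large. It therefore suffices to prove (i) on $\Omega^*$.

*2) Proof of (i).* On $\Omega^*$, convexity gives $\bar c_i\in\mathcal K$ for $i<N$. The last average $\bar c_N$ lies within $\sup_{T\le s\le T+h}|c_s-c_T|\to0$ of $\mathcal K$. By Lemma 5, outside an event of vanishing probability, $\Phi(\hat c_i)=\Phi^*(\hat c_i)$ for all $i\le N$. Since $\Phi^*$ is bounded and Lipschitz uniformly in $k$,

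$$\sup_{t\le T}\Big|\widetilde V^n_t-h\sum_{i<N_t}\Phi^*(\tilde c_i)\Big|\le Kh\Big(1+\sum_{i\le N}|\hat c_i-\tilde c_i|\Big)=o_p(\sqrt\Delta).$$

By (3) and Markov's inequality, for large $k$ and every $p$,

$$\sup_{x\in\mathcal K}|B_k(x)-\bar B^*_k(x)|\le K\sup_{x\in\mathcal K}\mathbb P\big(|\xi_k(x)-x|>k^{-1/4}\big)\le K_pk^{-p/4}.\tag{A.3}$$

This is $o(\sqrt\Delta)$ for large $p$. Proposition 2, applied to each component, and Lemma 4 now give (i). The limit is $\mathcal W_{p,t}=\int_0^t\langle H_{p,s},dQ_s\rangle$ with $H_p=\sigma^\intercal\nabla F_p(c)\sigma$. Its conditional covariance is $2\int_0^t\langle H_{p,s},H_{q,s}\rangle ds$, which is (5).

*3) Proof of (ii).* For $x\in\mathcal K$, the matrix $w=\xi_k(x)-x$ is an average of $k$ i.i.d. centered terms. Moreover $\mathrm{Cov}(\zeta_j\zeta_{j'},\zeta_l\zeta_{l'})=x_{jl}x_{j'l'}+x_{jl'}x_{j'l}$. Hence

$$\mathrm Ew=0,\qquad\tfrac12\mathrm E\,D^2F^*(x)[w,w]=\frac{LF^*(x)}k,\qquad\mathrm E\,D^3F^*(x)[w,w,w]=O(k^{-2}).$$

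Let $\omega$ be a bounded modulus of continuity for $D^3F^*$ and $\nabla LF^*$. Expand $F^*$ to third order and $LF^*$ to first order. The two terms $LF^*(x)/k$ cancel, and (3) gives

$$|\bar B^*_k(x)|\le Kk^{-2}+K\,\mathrm E\big[(|w|^3+|w|/k)\,\omega(|w|)\big]\le Kk^{-2}+Kk^{-3/2}\big(\mathrm E\,\omega(|w|)^2\big)^{1/2}.$$

Uniformly on $\mathcal K$, this is $o(k^{-3/2})$. If $f$ is $C^4$, then so is $F^*$, by Lemma 1. We may then take $\omega(r)\le Kr$, and the bound is $O(k^{-2})$.

With (A.3), this gives the bounds on $\mathcal B^n$ on the event $\{\sup_{s\le T}|c_s|\le m\}$ for every $m$, hence almost surely. Finally, $k^{-3/2}=O(\sqrt\Delta)$ when $\varsigma\ge1/3$, and $k^{-2}=o(\sqrt\Delta)$ when $\varsigma>1/4$. ∎

### Appendix A.8 Proof of Proposition 1

Here $c\equiv1$ and there are no jumps. The function $F$ is $C^3$ with polynomial growth, and the convex set of AX may be taken to be $(1/2,2)$. So their hypotheses hold. Since $F'(1)=0$, we have $\mathcal W=0$.

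Put $w=\xi_k(1)-1$. As $LF(x)=x^2F''(x)$,

$$\Phi(1+w)=|w|^p-\frac{p(p-1)}k(1+w)^2|w|^{p-2}.$$

Now $\sqrt k\,w$ converges in law to $\eta\sim\mathcal N(0,2)$, and all its moments are bounded by (3). Using $\mathrm E|\eta|^p=2(p-1)\mathrm E|\eta|^{p-2}$, we get

$$k^{p/2}B_k(1)\longrightarrow\mathrm E|\eta|^p-p(p-1)\mathrm E|\eta|^{p-2}=-(p-1)(p-2)\,\mathrm E|\eta|^{p-2}<0 .$$

Thus $|\mathcal B^n_t|/\sqrt\Delta\asymp\Delta^{(p\varsigma-1)/2}$, which stays away from $0$ because $p\varsigma\le1$. By Theorem 1(i), the left side of (6) equals $\mathcal B^n_t/\sqrt\Delta+o_p(1)$, so it does not converge to $\mathcal W_t=0$. ∎
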